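# A Short Proof of the Task-Relatedness Bound on Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained encoder is often reused on a task whose inputs and labels both differ from those of any task it has been tested on. For this setting, Mehra, Zhang and Hamm bounded the best target cross-entropy by a re-weighted reference loss, a conditional entropy and a Wasserstein distance. Their proof uses four lemmas and two intermediate theorems, and relies on optimal couplings, a class-wise decomposition of the Wasserstein distance and Kantorovich–Rubinstein duality. We prove the same bound by averaging two pointwise inequalities. The argument uses nothing about optimal transport beyond the definition of the distance, and it covers linear and non-linear classifiers at once. It needs two conditions on the transformed classifier, both of which the original proof also uses. We show by example that neither can be dropped.

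## 1 Introduction

In transfer learning (TL), a classifier for a target task is trained on the features of a fixed encoder. A basic question is how small its loss can be, given that the same features work well on a reference task. Mehra, Zhang and Hamm [1] answer this by changing the class prior, the labels and the features of the reference task until it resembles the target. Their main result [1, Theorem 3] bounds the target loss by a sum of three terms, which they call task-relatedness.

Their proof computes an expected loss after each of the three changes. It then splits the remaining Wasserstein distance into one transport problem per class, applies duality to each, and reassembles the results.

We show that these intermediate steps are unnecessary. The three changes together describe one random example, on which the loss can be bounded directly. The transport cost is infinite between different labels, so the loss is already Lipschitz in the feature and label jointly, and the classes never have to be separated. Our contributions are as follows.

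- We give a self-contained proof of [1, Theorem 3] with the same terms and constants, including its non-linear extension. The proof has no auxiliary lemmas and cites no outside result.
- We isolate the two hypotheses that the bound uses and show that each is needed, even for linear classifiers. One of them is described in [1] as automatic in the linear case, but it can fail when labels are merged.

## 2 Related Work

**Bounds under a change of labels:** Tran, Nguyen and Hassner [2] introduced the conditional entropy term for two tasks with the same inputs. They pass the source prediction through a stochastic matrix and keep a single term of the resulting sum. This device also appears in [1, Lemma 2], and our Eq. (5) is the same device. Both [2] and the later analysis of LEEP [3] explicitly assume that the classifier so constructed lies in the target hypothesis class.

**Bounds under a change of distribution:** Wasserstein distances control target risk in domain adaptation [4, 5], and Courty et al. [5] compare losses under a coupling of joint feature–label distributions. The infinite cost for changing a label is taken in [1] from Sinha et al. [6]. Integrating a Lipschitz inequality against a coupling is the standard, elementary half of Kantorovich–Rubinstein duality [7]. Our Eq. (4) is that argument, written out on the joint space.

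**Bounds under both changes:** The closest work is [1], whose proof is the only earlier one we know for this theorem. OTCE [8] combines a transport cost and a conditional entropy into a score with fitted coefficients. Recent bounds for cross-modal fine-tuning [9] and distillation [10] have a similar form to that of [1]. They are different statements, with distances between feature marginals and label terms that depend on the feature.

## 3 Analysis of task-relatedness using a single random example

**Problem setting and notation:** The encoder is fixed and takes values in a Euclidean space $\mathcal Z$. The reference and target tasks are distributions $P_R$ on $\mathcal Z\times\mathcal Y_R$ and $P_T$ on $\mathcal Z\times\mathcal Y_T$, with finite label sets. A classifier is a measurable map from $\mathcal Z$ to probability vectors, and its loss is $\ell(h(z),y)=-\log h(z)_y$. We write $h_R$ for the reference classifier and $h_T$ for a minimizer of the expected target loss over a class $\mathcal H$. Terms of weight zero contribute zero to sums and expectations. All proofs are in App. A.

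**Definition 1** (Transferability [1]). The transferability of the encoder to the target task is $\mathbb E_{P_T}[\ell(h_T(z),y)]$.

### 3.1 The task transformation model

The model of [1] has three parameters:

- class weights $C(j)\ge0$ such that $P_{R'}(j):=C(j)P_R(j)$ is a probability vector;
- a matrix $B=(B_{ij})_{i\in\mathcal Y_T,\,j\in\mathcal Y_R}$ whose columns are probability vectors;
- an invertible map $A:\mathcal Z\to\mathcal Z$, linear or not, with $A$ and $A^{-1}$ measurable.

Draw $(Z,J)$ from $P_R$ re-weighted by $C$. Given $(Z,J)$, draw a label $Y$ from column $J$ of $B$. In the notation of [1], the transformed task and classifier are

$$
P_{R'''}:=\text{the law of }(A(Z),Y),\qquad h_{R'''}(z):=B\,h_R(A^{-1}(z)).
$$

By construction, $(Z,J)$ has density $C(j)$ with respect to $P_R$, and $\Pr(J=j,Y=i)=P_{R'}(j)B_{ij}$. The re-weighted reference loss and the conditional entropy of [1] are therefore expectations over this one example:

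$$
\begin{aligned}
\mathbb E_{P_R}[C(y)\ell(h_R(z),y)]&=\mathbb E[\ell(h_R(Z),J)],\\
H(\mathcal Y_{R''}\mid\mathcal Y_{R'}):=-\sum_{i,j}P_{R'}(j)B_{ij}\log B_{ij}&=\mathbb E[-\log B_{YJ}].
\end{aligned}
\tag{1}
$$

### 3.2 Distance between $P_{R'''}$ and $P_T$

Let $d((z,y),(z',y'))$ equal $\|z-z'\|_2$ if $y=y'$ and $\infty$ otherwise. With $\Pi(P,Q)$ denoting the set of joint laws with marginals $P$ and $Q$, put

$$
W_d(P,Q):=\inf_{\pi\in\Pi(P,Q)}\mathbb E_{(s,t)\sim\pi}[d(s,t)].
\tag{2}
$$

**Assumption 1.** 1) For every $y\in\mathcal Y_T$, the function $z\mapsto\ell(h_{R'''}(z),y)$ is $\tau$-Lipschitz, where $\tau>0$. 2) $h_{R'''}\in\mathcal H$.

Both conditions come from [1]. The proof of Theorem 3 in its App. A.4 begins by assuming 1), and its first inequality uses 2). Its App. A.5 states both explicitly. Sec. 4 shows that the theorem is false if either is omitted.

### 3.3 Bounding transferability

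**Theorem 1** ([1, Theorem 3]). *Under Assumption 1,*

$$
\mathbb E_{P_T}[\ell(h_T(z),y)]\le
\underbrace{\mathbb E_{P_R}[C(y)\ell(h_R(z),y)]}_{\text{re-weighted reference loss}}
+\underbrace{H(\mathcal Y_{R''}\mid\mathcal Y_{R'})}_{\text{label mismatch}}
+\underbrace{\tau\,W_d(P_{R'''},P_T)}_{\text{distribution mismatch}}.
\tag{3}
$$

The three terms can be seen on a single example. Take a reference point $(z,j)$, relabel it as $y$, and move its image $A(z)$ to $z'$. Then

$$
h_{R'''}(z')_y\;\ge\;h_{R'''}(A(z))_y\,e^{-\tau\|z'-A(z)\|_2}\;\ge\;h_R(z)_j\cdot B_{yj}\cdot e^{-\tau\|z'-A(z)\|_2}.
$$

The proof in App. A.1 takes negative logarithms of these two inequalities and averages them. Each factor on the right gives one term of Eq. (3).

The proof does not use the optimality of $h_R$, the linearity of $A$, or the condition $|\mathcal Y_R|\ge|\mathcal Y_T|$ imposed in [1]. It also does not use the assumption of [1] that $P_T$ and $P_{R'''}$ have equal class priors, although $W_d$ is infinite when they do not.

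## 4 Analysis of the assumptions

*Neither part of Assumption 1 can be dropped, even for linear fine-tuning.* Here a linear classifier is a softmax of linear scores, with or without intercepts.

**Proposition 1.** *Let $\mathcal H$ be the class of linear classifiers and let $\tau=1$. For each part of Assumption 1, there is an instance in which that part fails, the other part holds, and Eq. (3) is false. In both instances $A$ is linear, $|\mathcal Y_R|\ge|\mathcal Y_T|$, the priors of $P_T$ and $P_{R'''}$ agree, and $h_R$ and $h_T$ are optimal linear classifiers with $1$-Lipschitz losses.*

The same $h_R$ and $h_T$ remain optimal if we allow only linear classifiers with $1$-Lipschitz losses, so that restriction does not rescue the bound. In particular, linearity of $h_R$ and $A$ does not imply part 2), contrary to a remark in [1, App. A.5].

*Linearity does suffice for part 2) when $B$ is a permutation.* In that case $h_{R'''}$ permutes the scores of $h_R$ and composes them with $A^{-1}$, so it is again linear. This is the setting of the main experiments in [1], where part 1) is checked numerically.

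## 5 Conclusion

We derived the task-relatedness bound from two pointwise facts: the loss is Lipschitz for the cost $d$, and a sum of non-negative terms is at least any one of them. Averaging these replaces Lemmas 1–4 and Theorems 1–2 of [1]. No optimal coupling, class-wise decomposition or duality theorem is required.

**Limitations.** The bound is due to [1], and both elementary inequalities are known (Sec. 2). Our contribution is the shorter derivation and the examples of Sec. 4. We do not address the estimation of the bound from samples.

# Appendix

App. A.1 is the complete proof of the bound. App. A.2 gives the two examples and is not needed for that proof.

## A Proofs for Secs. 3 and 4

### A.1 The bound (Sec. 3.3)

**Theorem 1.** *Under Assumption 1,*

$$
\mathbb E_{P_T}[\ell(h_T(z),y)]\le\mathbb E_{P_R}[C(y)\ell(h_R(z),y)]+H(\mathcal Y_{R''}\mid\mathcal Y_{R'})+\tau\,W_d(P_{R'''},P_T).
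$$

*Proof.* Let $f(z,y):=\ell(h_{R'''}(z),y)$. Any two labelled points $s,t$ satisfy $f(t)\le f(s)+\tau d(s,t)$: this is Assumption 1(1) if their labels agree, and otherwise the right side is infinite. Integrating against any $\pi\in\Pi(P_{R'''},P_T)$ and taking the infimum over $\pi$ gives

$$
\mathbb E_{P_T}[f]\le\mathbb E[f(A(Z),Y)]+\tau\,W_d(P_{R'''},P_T).
\tag{4}
$$

Keeping only the term $j=J$ of a non-negative sum gives

$$
f(A(Z),Y)=-\log\sum_jB_{Yj}\,h_R(Z)_j\;\le\;\ell(h_R(Z),J)-\log B_{YJ}.
\tag{5}
$$

Substituting Eq. (5) into Eq. (4) and using Eq. (1) bounds $\mathbb E_{P_T}[f]$ by the required sum. Finally, $\mathbb E_{P_T}[\ell(h_T(z),y)]\le\mathbb E_{P_T}[f]$ because $h_{R'''}\in\mathcal H$. ∎

Every integrand above, including $-\log B_{YJ}$, takes values in $[0,\infty]$, so no moment condition is needed. The degenerate value $\tau=0$ is also covered under the equal-priors assumption of [1]: then $f$ depends only on the label, and the two expectations in Eq. (4) are equal.

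### A.2 Necessity of the assumptions (Sec. 4)

*Proof of Proposition 1.* Both instances have $C\equiv1$ and a parameter $a>0$. In both, the reference label $J$ is drawn from $h_R(Z)$. Thus $h_R$ is the true conditional law, it minimizes the reference cross-entropy, and its expected loss is the mean entropy of $h_R(Z)$.

**Only part 1) fails.** Let $\mathcal Z=\mathbb R$ and $\mathcal Y_R=\mathcal Y_T=\{\pm1\}$. Let $Z$ be uniform on $\{\pm a\}$ and $h_R(z)_j=1/(1+e^{-jz})$. The loss of $h_R$ is $1$-Lipschitz, and its expectation tends to $0$ as $a\to\infty$.

Take $B=I$ and $A(z)=z/a^2$. Then $h_{R'''}$ is linear and its loss has Lipschitz constant $a^2$. Let $P_T$ be the law of $(0,J)$. The label mismatch is zero, and pairing $(Z/a^2,J)$ with $(0,J)$ gives $W_d\le1/a$. Hence the right side of Eq. (3) tends to $0$.

The target feature is constant and the target label is uniform. So $h_T\equiv(\tfrac12,\tfrac12)$ is optimal, and the left side of Eq. (3) is $\log2$. The bound fails for large $a$.

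**Only part 2) fails.** Let $\mathcal Z=\mathbb R^2$ and $\mathcal Y_R=\{\pm e_1,\pm e_2\}$. Let $Z$ be uniform on $\{\pm ae_1,\pm ae_2\}$ and $h_R(z)_v\propto e^{v\cdot z/2}$. The reference loss is the entropy of the probability vector proportional to $(e^{a/2},1,1,e^{-a/2})$, which tends to $0$ as $a\to\infty$.

Take $A=I$, let $B$ send $\pm e_i$ to $i\in\mathcal Y_T=\{1,2\}$, and set $P_T=P_{R'''}$. Both mismatch terms vanish, so the right side of Eq. (3) tends to $0$.

For the Lipschitz conditions, note that

$$
\nabla_z\log h_R(z)_v=\tfrac12\Big(v-\sum_uh_R(z)_u\,u\Big)
$$

has norm at most $1$. The gradient of $\log h_{R'''}(z)_i=\log\big(h_R(z)_{e_i}+h_R(z)_{-e_i}\big)$ is a convex combination of two such vectors. Hence the losses of $h_R$ and $h_{R'''}$ are both $1$-Lipschitz.

The law of $(Z,J)$ is invariant under negating both vectors and under swapping their two coordinates. Therefore $(Z,Y)$ and $(-Z,Y)$ have the same law, and $Y$ is uniform. The loss of a linear classifier $h$ is convex in $z$, so

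$$
\mathbb E[\ell(h(Z),Y)]=\mathbb E\Big[\tfrac12\ell(h(Z),Y)+\tfrac12\ell(h(-Z),Y)\Big]\ge\mathbb E[\ell(h(0),Y)]=-\tfrac12\log\big(h(0)_1h(0)_2\big)\ge\log2.
$$

The classifier $h_T\equiv(\tfrac12,\tfrac12)$ attains this value. Thus Eq. (3) fails for large $a$. Since part 1) holds, Theorem 1 shows that $h_{R'''}\notin\mathcal H$. ∎
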